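\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\dist}{dist}

\title{\bf Exposure to Undetectable Agents in Distributed Subgradient Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A malicious agent in a distributed subgradient algorithm can probe the other agents' objectives by steering their estimates. We study how far it can steer while remaining undetectable, meaning that its messages are consistent with some convex objective whose subgradients are bounded by $L$. Call a point $r$-exposed if the victim evaluates a subgradient within distance $r$ of it. Suppose the agents start within $\alpha L$ of one another, run $K$ steps with stepsize $\alpha$, and $\alpha L\lesssim r\le\rho$. We show that the $r$-exposed part of any planar disc of radius $\rho$ has area $O(\min\{\rho^2,\rho r+\alpha L\sqrt{K\rho r}\})$, with constants that depend on the network but not on the dimension. One undetectable agent with self-weight above $1/2$ attains this order in dimension $O(\log K)$, provided that $K$ steps suffice to cross the disc and the other agents' subgradients are at most a small multiple of $\alpha L^2/\rho$ near it. We then add a local three-point test to the asynchronous algorithm of Lou, Yu and Wang. The resulting algorithm uses neither noise nor encryption, and it converges exactly when all agents follow it. Against arbitrary malicious agents it limits the exposed volume of every $j$-dimensional disc to $O(r^{j-1})$, the best order for a rule that leaves honest runs unchanged. The proofs use an extension of the length bound for self-contracted curves to sequences with additive errors.
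\end{abstract}

{\bf Keywords:} Privacy preservation, distributed optimization, undetectable attacks, self-contracted curves.

\section{Introduction}

In distributed optimization, $n$ agents minimize a sum $\sum_{i=1}^nf_i$ of convex functions, each known to one agent only. The basic method is the distributed subgradient algorithm \cite{no,nop}, in which an agent averages its neighbors' estimates and takes a step along a negative subgradient of its own function.

The exchanged estimates carry information about the objectives. Yan et al.\ \cite{yan} showed that an agent that knows the weights and hears all other agents can reconstruct their subgradients. Gade and Vaidya \cite{gv} fitted objectives to such data, and El Mrini et al.\ \cite{mcb} attacked agents that are not neighbors of the attacker. Proposed defenses include added noise \cite{hmv}, masking functions \cite{gv} and random stepsizes \cite{wp}.

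Lou, Yu and Wang \cite{lyw} considered an active malicious agent, which may transmit anything. They showed that such an agent, if adjacent to all others, can identify almost all weight matrices by transmitting a periodic signal. They asked whether privacy can be preserved without noise or cryptography, and proposed a projected algorithm with asynchronous updates. They proved its convergence and argued informally for its privacy.

The power of an active agent comes from steering. The other agents follow its messages, so it chooses where their subgradients are evaluated. A periodic signal is easy to notice, but a speed limit does not remove the threat. The stepsizes have an infinite sum, so even a slow agent can lead the network through the whole domain.

In this paper we ask how much an agent can do when no test whatever can detect it, because its messages are those of an honest agent with some convex objective. We measure the damage by the size of the $r$-exposed set, the $r$-neighborhood of the points where the victim evaluates subgradients. Outside this set, the gradient of a strongly convex objective is undetermined for an observer who knows only convexity and the subgradient bound (Lemma \ref{hide}). There are three main results.

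First, we bound the exposed area on every planar disc, in every dimension and for arbitrary stepsizes (Theorem \ref{upper}). Take $K$ steps with the usual tuning $\alpha=\rho/(L\sqrt K)$, initial estimates within $\alpha L$ of one another, and $\alpha L\lesssim r\le\rho$. Then the exposed fraction of a disc of radius $\rho$ is $O(\sqrt{r/\rho})$. An agent subject only to a speed limit exposes the whole disc in the same regime.

Second, for constant stepsizes the bound is sharp in the worst case over objectives (Theorem \ref{lower}). The attack needs a self-weight above $1/2$, dimension of order $\log K$, enough steps to cross the disc, and regular objectives that are nearly flat there.

Third, we give an answer to the question of \cite{lyw} in terms of exposure. Each agent checks an explicit inequality on triples of its own past estimates, and skips its optimization updates once the inequality fails. Honest runs are unchanged. Whatever the other agents send, the exposed set is no larger in order than the $r$-neighborhood of a curve (Theorems \ref{priv} and \ref{conv}).

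Our work is related to that of Sundaram and Gharesifard \cite{sg}, who observed that an adversary can move the limit point undetected by pretending to have another objective. We study the whole trajectory that it can produce in this way. The closest mathematical results concern self-contracted curves \cite{dls}, which have finite length in bounded subsets of $\R^m$ \cite{mp,dddl}. This theory covers convex gradient flows, exact proximal steps and smooth gradient descent with short steps \cite{bd,gbr}, and a multiplicative relaxation is treated in \cite{ddd}. It does not cover the subgradient method, whose trajectory can have infinite length already for $f(x)=|x|$. We adapt the mean-width argument of \cite{mp,dddl} to additive errors (Theorem \ref{length}), and combine it with a separate planar estimate to obtain the square-root law.

Section 2 gives the algorithms and the problem formulation. Section 3 proves the upper bound and constructs the matching attack. Section 4 presents the self-testing algorithm, and Section 5 concludes.

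\section{Preliminaries and Problem Formulation}

In this section we recall the two algorithms considered in \cite{lyw}, and then define undetectability and exposure.

\subsection{Distributed Subgradient Optimization Algorithms}

A network of $n\ge2$ agents minimizes $F=\sum_if_i$ over a closed convex set $X\subseteq\R^m$. Starting from $x_i(0)\in X$, the agents iterate
\begin{equation}\label{alg}
x_i(k+1)=P_X\Big(\sum_{j=1}^na_{ij}x_j(k)-\alpha_i(k)d_i(k)\Big),\qquad d_i(k)\in\partial f_i(x_i(k)).
\end{equation}
Here $P_X$ is the Euclidean projection and $\bar A=(a_{ij})$ is the nonnegative adjacency matrix. The following assumptions are in force throughout.

\noindent{\bf Assumption 1}: The graph of $\bar A$ is strongly connected, and $a_{ii}>0$ for all $i$.

\noindent{\bf Assumption 2}: $\bar A$ is doubly stochastic.

\noindent{\bf Assumption 3}: Each $f_i:\R^m\to\R$ is convex, and its subgradients at points of $X$ have norm at most $L$.

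Assumptions 1 and 2 give $\sigma:=\|\bar A-\mathbf 1\mathbf 1'/n\|_2<1$.

In the \emph{synchronous algorithm}, $\alpha_i(k)=\alpha_k\ge0$ for all $i$. In the \emph{asynchronous algorithm}, $\alpha_i(k)=1/p$ if $k$ is the time of agent $i$'s $p$-th optimization update, and $\alpha_i(k)=0$ if $k$ is not an update time. For the asynchronous algorithm we also assume the following, as in \cite{lyw}.

\noindent{\bf Assumption 4}: $X$ has finite diameter $\Delta$. There are integers $T,t_1,\dots,t_n\ge1$ such that agent $i$ updates exactly $t_i$ times in every window $[sT,(s+1)T)$, $s\ge0$.

\subsection{Problem Formulation}

Regular agents follow the algorithm. Malicious agents may transmit anything, may collude, and may see every message in the network.

\begin{defn}(\textbf{Undetectability})
A finite or infinite run is \emph{legal} if it satisfies (\ref{alg}), with stepsizes as above, for the regular agents' objectives and for some objectives of the malicious agents that obey Assumption 3. The malicious agents are \emph{undetectable} if the run is legal.
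\end{defn}

The malicious objectives may be chosen after the run. A test that never accuses honest agents must accept every legal run.

\begin{defn}(\textbf{Exposure})
The \emph{query points} of agent $i$ are the estimates $x_i(k)$ at which it uses a subgradient. Its \emph{$r$-exposed set} $\E_i(r)$ is the union of the open balls of radius $r$ about them.
\end{defn}

If $\nabla f_i$ is $\beta$-Lipschitz, an attacker that recovers the $d_i(k)$ knows $\nabla f_i$ to within $\beta r$ on $\E_i(r)$. The next lemma is a converse.

\begin{lem}\label{hide}
Let $f_i$ be $\mu$-strongly convex on $X$, let $y\in X\setminus\E_i(r)$, and let $g\in\partial f_i(y)$. For every $\tilde g$ with $|\tilde g-g|<\mu r/2$ and $|\tilde g|\le L$, there is an objective $\tilde f_i$ obeying Assumption 3 that is consistent with the same run and has $\nabla\tilde f_i(y)=\tilde g$.
\end{lem}
\emph{Proof.} Take $0<\epsilon<r(\mu r/2-|\tilde g-g|)$ and set
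\[
\tilde f_i(x)=\max\{f_i(x),\ f_i(y)+\epsilon+\ip{\tilde g}{x-y}\}.
\]
The second term is strictly larger at $y$. By strong convexity, the first is strictly larger at every $x\in X$ with $|x-y|\ge r$. Hence $\tilde f_i=f_i$ near every query point. \hfill$\square$

\begin{rem}
Small exposure does not hide the subgradients at the query points. Nor does it protect an objective that is known to belong to a small parametric family. It limits the region on which a general convex objective can be learned.
\end{rem}

A \emph{$j$-disc} is a closed ball in a $j$-dimensional affine subspace of $\R^m$, and a \emph{planar disc} is a $2$-disc. We measure exposure on discs because this gives bounds that do not depend on $m$. We consider two problems.

(i) How large a part of a disc can undetectable agents expose?

(ii) Can an agent that sees only its own estimates enforce such a bound against arbitrary malicious agents, without changing any legal run?

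\section{Exposure under Undetectable Attacks}

We first derive a metric inequality that every legal run satisfies, and show that it bounds length. We then estimate the exposed area and construct a matching attack.

\subsection{A Three-Point Inequality for Legal Runs}

We call a sequence $z_k\in\R^m$ \emph{ranked with errors $\theta_k$} if there are real numbers $\phi_k$ such that
\begin{equation}\label{rank}
|z_{k+1}-z_l|^2\le|z_k-z_l|^2+\theta_k^2\qquad\text{whenever }\phi_l\le\phi_k .
\end{equation}
The next lemma follows from the standard estimates used in \cite{nop,lyw}.

\begin{lem}\label{avg}
For every legal run there is a sequence $z_k$, ranked with errors $\theta_k$, such that $|x_i(k)-z_k|\le\theta_k$ for all $i$ and $k$. For the synchronous algorithm one can take
\[
\theta_k=\sqrt n\,(h_k+\alpha_kL),\qquad h_{k+1}=\sigma h_k+\alpha_kL,\qquad h_0=\max_{i,j}|x_i(0)-x_j(0)| .
\]
For the asynchronous algorithm one can take $\theta_k=\Theta/(k+1)$, where $\Theta$ depends only on upper bounds for $n$, $L$, $\Delta$, $T$ and $1/(1-\sigma)$.
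\end{lem}
\emph{Proof.} Let $\bar x(k)$ be the average estimate and put $h(k)^2=\frac1n\sum_i|x_i(k)-\bar x(k)|^2$. Fix $k$, and write $w_i=\sum_ja_{ij}x_j(k)\in X$ and $\bar\alpha=\max_i\alpha_i(k)$. Since $|x_i(k+1)-w_i|\le\bar\alpha L$,
\begin{equation}\label{cons}
h(k+1)\le\sigma h(k)+\bar\alpha L,\qquad|\bar x(k+1)-\bar x(k)|\le\bar\alpha L .
\end{equation}
For $y\in X$, nonexpansiveness of $P_X$ and Assumption 3 give
\begin{align*}
|x_i(k+1)-y|^2&\le|w_i-y|^2-2\alpha_i(k)\ip{d_i(k)}{w_i-y}+\bar\alpha^2L^2,\\
\ip{d_i(k)}{w_i-y}&\ge f_i(\bar x(k))-f_i(y)-2L|x_i(k)-\bar x(k)|-L|w_i-\bar x(k)| .
\end{align*}
The $w_i$ have mean $\bar x(k)$ and root mean square deviation at most $h(k)$. Averaging over $i$ and using $h^2+6\bar\alpha Lh+\bar\alpha^2L^2\le2(h+\bar\alpha L)^2$, we obtain
\begin{equation}\label{one}
\begin{split}
|\bar x(k+1)-y|^2\le{}&|\bar x(k)-y|^2-\frac2n\sum_i\alpha_i(k)\big(f_i(\bar x(k))-f_i(y)\big)\\
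&+2(h(k)+\bar\alpha L)^2 .
\end{split}
\end{equation}
In the synchronous case take $z_k=\bar x(k)$ and $\phi_k=F(z_k)$. The claim follows from (\ref{one}) with $y=z_l$, since $h(k)\le h_k$ and $|x_i(k)-\bar x(k)|\le\sqrt n\,h(k)$.

In the asynchronous case, every stepsize in window $s$ is at most $1/(s+1)$. By (\ref{cons}), $h(k)=O(1/(k+1))$, and $\bar x$ moves by at most $TL/(s+1)$ within window $s$. For $s\ge1$, the stepsizes of each agent in that window have a sum in $[1/(s+1),1/s]$. Sum (\ref{one}) over the window, replace $\bar x(k)$ by $\bar x(sT)$ in the objectives, and replace each stepsize sum by $1/(s+1)$. The two replacements cost at most $2(TL^2+L\Delta)/(s(s+1))$. Hence
\begin{equation}\label{win}
|\bar x((s+1)T)-y|^2\le|\bar x(sT)-y|^2-\frac{2\big(F(\bar x(sT))-F(y)\big)}{n(s+1)}+O(s^{-2}),
\end{equation}
uniformly in $y\in X$. Now take $z_k=\bar x(T\lfloor k/T\rfloor)$, $\phi_k=F(z_k)$ and $\Theta$ large enough. The window $s=0$ is covered by $\Theta\ge T\Delta$. \hfill$\square$

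\begin{defn}(\textbf{Three-Point Test})
A sequence $q_k$ \emph{passes the test with tolerances} $\omega_{ab}\ge0$ if, for all $a<b\le c$, the vectors $B=q_b-q_a$ and $G=q_c-q_a$ satisfy
\begin{equation}\label{test}
|B|^2\le2\ip BG+2\omega_{ac}|B|+2\omega_{ab}|G|+3\omega_{ab}\omega_{ac}.
\end{equation}
\end{defn}

With zero tolerances, (\ref{test}) reads $|q_b-q_c|\le|q_a-q_c|$, which is self-contractedness. Increasing the tolerances preserves (\ref{test}).

\begin{lem}\label{pass}
If $z_k$ is ranked with errors $\theta_k$ and $|q_k-z_k|\le\theta_k$, then $q_k$ passes the test with
\begin{equation}\label{tol}
\omega_{ab}=3\Big(\sum_{k=a}^b\theta_k^2\Big)^{1/2}.
\end{equation}
\end{lem}
\emph{Proof.} Let $l$ minimize $\phi_l$ over $a\le l\le c$. Summing (\ref{rank}) over $a\le k<b$, and over $l\le k<c$, gives
\[
|z_b-z_l|\le|z_a-z_l|+\omega_{ab}/3,\qquad|z_c-z_l|\le\omega_{ac}/3 .
\]
So $\tilde G=z_l-z_a$ satisfies $|B-\tilde G|\le|\tilde G|+\omega_{ab}$ and $|G-\tilde G|\le\omega_{ac}$. Squaring the first inequality yields $|B|^2\le2\ip B{\tilde G}+2\omega_{ab}|\tilde G|+\omega_{ab}^2$. The second inequality and $\omega_{ab}\le\omega_{ac}$ then give (\ref{test}). \hfill$\square$

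\subsection{A Length Bound with Additive Errors}

\begin{them}\label{length}
Let $q_0,\dots,q_N\in\R^j$ pass the test with $\omega_{ab}=\delta_a+\dots+\delta_{b-1}$, where all $\delta_a\ge0$. Then, with $C_j$ depending only on $j$,
\[
\sum_{a<N}|q_{a+1}-q_a|\le C_j\Big(\max_{a,b}|q_a-q_b|+\sum_{a<N}\delta_a\Big).
\]
\end{them}
\emph{Proof.} Put $\Lambda=6(j+1)$, $\kappa=(2j+2)^{-1/2}$ and $\ell_a=|q_{a+1}-q_a|$. Fix $a<N$, and call $c>a$ \emph{far} if $|q_c-q_a|>\Lambda\omega_{ac}$.

By (\ref{test}), the unit vectors pointing from $q_a$ to two far points have inner product at least $-2/\Lambda-3/(2\Lambda^2)\ge-\kappa^2$. By Carath\'eodory's theorem, the point of least norm in the convex hull of these unit vectors is a convex combination of at most $j+1$ of them. Its squared norm is therefore at least $1/(j+1)-\kappa^2=\kappa^2$. Normalizing it gives a unit vector $\nu$ with $\ip\nu{q_c-q_a}\ge\kappa|q_c-q_a|$ for all far $c$. If no index is far, let $\nu$ be any unit vector.

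Let $U_a$ be the ball of radius $\kappa/4$ about $-\nu/2$, which lies in the unit ball. For $u\in U_a$ and every $c>a$, far or not,
\begin{equation}\label{cone}
\ip u{q_c-q_a}\le-\tfrac\kappa4|q_c-q_a|+2\Lambda\omega_{ac}.
\end{equation}
Next, (\ref{test}) with $b=a+1$ gives
\[
(\ell_a+\omega_{ac})(\ell_a-3\omega_{ac})\le2(\ell_a+\omega_{ac})|q_c-q_a| ,
\]
so $\ell_a\le2|q_c-q_a|+3\omega_{ac}$. Substituting in (\ref{cone}),
\begin{equation}\label{drop}
\ip u{q_c-q_a}\le-\tfrac\kappa8\ell_a+3\Lambda\omega_{ac}\qquad(u\in U_a,\ c>a).
\end{equation}

With $\omega_{00}=0$, define a discounted support function of the future,
\[
H_a(u)=\max_{a\le c\le N}\big(\ip u{q_c}-3\Lambda\omega_{0c}\big).
\]
It is nonincreasing in $a$. By (\ref{drop}), $H_a-H_{a+1}\ge\kappa\ell_a/8$ on $U_a$, which is a fraction $(\kappa/4)^j$ of the unit ball. On the unit ball we also have $H_0-H_N\le\max_c|q_c-q_N|+3\Lambda\omega_{0N}$. Averaging over the unit ball and summing over $a$ completes the proof. \hfill$\square$

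\begin{rem}
Theorem \ref{length} also applies to the inexact proximal method $y_{t+1}=\mathrm{prox}_{\lambda_tf}(y_t+e_t)$ for a convex $f:\R^j\to\R$. A proximal point is the projection of its argument onto its own sublevel set. Hence $|y_{t+1}-y_l|\le|y_t-y_l|+|e_t|$ whenever $f(y_l)\le f(y_{t+1})$, and the proof of Lemma \ref{pass} gives the test with $\delta_t=|e_t|$. Thus every bounded orbit with summable errors has finite length. The exact case is in \cite{dddl}.
\end{rem}

The following consequence does not depend on the ambient dimension.

\begin{lem}\label{blocks}
Let a finite sequence $q_k\in\R^m$ pass the test with tolerances (\ref{tol}), and let $Q\ge\sum_k\theta_k^2$. Let $\D$ be a $j$-disc of radius $\rho$, and let $s>0$. The times $k$ with $\dist(q_k,\D)\le s$ can be split into at most
\[
1+\rho/s+3Q/s^2
\]
consecutive blocks with the following property. If $t$ is the first time of a block and $t'$ is any time in it, then $|q_{t'}-q_t|\le c_js$ and $\sum_{t\le k<t'}\theta_k^2\le s^2$. Here $c_j$ depends only on $j$.
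\end{lem}
\emph{Proof.} Take any such times $t_0<\dots<t_N$ with $N\ge1$, and project the points $q_{t_a}$ onto the affine hull of $\D$. The discarded components of $B$ and $G$ have norm at most $2s$. So the projected points satisfy (\ref{test}) with the extra term $8s^2+4s(\omega_{ab}+\omega_{ac})$ on the right, and this term is absorbed by adding $2s$ to every tolerance.

Let $Q_a=\sum_{k=t_a}^{t_{a+1}}\theta_k^2$, so that $\sum_aQ_a\le2Q$. Theorem \ref{length} applies to the projected points with $\delta_a=2s+3\sqrt{Q_a}\le4s+2Q_a/s$. Restoring the discarded components, we get
\begin{equation}\label{coarse}
\sum_{a<N}|q_{t_{a+1}}-q_{t_a}|\le\frac{c_j}2\big(\rho+Ns+Q/s\big)
\end{equation}
for a constant $c_j$.

Now form the blocks greedily, starting a new one at the first time that violates one of the two conditions. Let $t_0<\dots<t_N$ be their first times. The second condition is violated at most $Q/s^2$ times. By (\ref{coarse}), the first is violated at most $(\rho/s+N+Q/s^2)/2$ times. Hence $N\le\rho/s+3Q/s^2$. \hfill$\square$

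\subsection{The Exposed Area of a Planar Disc}

With $s=r\le\rho$, Lemma \ref{blocks} bounds the exposed area by $O(\rho r+Q)$. This says nothing for the usual tuning, where $Q$ is of order $\rho^2$, so we need a second estimate. It uses the fact that the distances to two low-ranked points are both almost monotone. In this subsection $C$ denotes absolute constants.

\begin{lem}\label{disc}
Let $z_0,\dots,z_K\in\R^m$ be ranked with errors $\theta_k$, and let $Q\ge\sum_{k<K}\theta_k^2$. Let $\D$ be a planar disc of radius $R$, and let $Z$ be the set of points of $\D$ at distance less than $r$ from some $z_k$. Then
\[
\area Z\le C\sqrt{Rr(R^2+Q)} .
\]
\end{lem}
\emph{Proof.} If $R\le8r$, the bound $\area Z\le\pi R^2$ suffices. For $R>8r$ we will find a disc $\D'$ of radius $R/2$ in the same plane such that $Z\setminus\D'$ satisfies the stated bound. Repeating the argument on $\D'$ until the radius is at most $8r$ produces a geometric series, and this proves the lemma.

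\emph{Step 1: two reference points.} Let $\Pi$ be the projection onto the plane. Call an iterate \emph{near} if it is within $2R$ of the center of $\D$. We may assume that one exists. Let $w_0$ be a near iterate with the least value of $\phi$, and let $\D'$ be the disc of radius $R/2$ about $\Pi w_0$.

Call an iterate a \emph{target} if it is within $r$ of a point of $\D\setminus\D'$. Again we may assume that one exists. A target is within $9R/8$ of the center of $\D$, and its projection is at least $3R/8$ from $\Pi w_0$. Among the near iterates whose projection is at least $R/4$ from $\Pi w_0$, let $w_1$ have the least value of $\phi$, and denote this value by $\phi^*$.

\emph{Step 2: few stretches contain targets.} Call $l$ \emph{low} if $\phi_l<\phi^*$. A low iterate either is not near or projects to within $R/4$ of $\Pi w_0$. In both cases it is at least $R/8$ from every target.

The low indices cut the remaining indices into stretches. Suppose that a stretch follows the low index $l$ and contains a target $z_k$. Summing (\ref{rank}) gives
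\[
R^2/64\le|z_k-z_l|^2\le\sum_{l\le t<k}\theta_t^2 .
\]
These sums are over disjoint sets for different stretches. So at most $J=1+64Q/R^2$ stretches contain targets.

\emph{Step 3: the image is small.} Let $\Gamma(z)=(|z-w_0|^2,|z-w_1|^2)$. Follow one stretch from its first target to its last. Each coordinate of $\Gamma(z_t)$ is nonnegative and starts below $16R^2$. By (\ref{rank}), it increases by at most $\theta_t^2$ at step $t$. Its total variation is therefore at most $16R^2+2\sum_t\theta_t^2$, with the sum taken over the stretch.

Consequently, the images of the targets lie on at most $J$ polygonal paths of total length at most $32R^2J+4Q\le C(R^2+Q)$. If $y\in\D$ is within $r$ of a target $z$, then $|\Gamma(y)-\Gamma(z)|\le10Rr$. Hence
\[
\area\Gamma(Z\setminus\D')\le CRr(R^2+Q)+CJR^2r^2\le CRr(R^2+Q).
\]

\emph{Step 4: change of variables.} Let $\ell$ be the line through $\Pi w_0$ and $\Pi w_1$. On the plane, the coordinates of $\Gamma$ are the squared distances to these two points, plus constants. So $\Gamma$ is injective on each side of $\ell$, and its Jacobian has absolute value
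\[
4|\Pi w_1-\Pi w_0|\dist(y,\ell)\ge R\dist(y,\ell).
\]
For any $D>0$, the part of $Z\setminus\D'$ at distance at least $D$ from $\ell$ therefore has area at most $Cr(R^2+Q)/D$. The rest has area at most $4RD$. Take $D=\sqrt{r(R^2+Q)/R}$. \hfill$\square$

\begin{them}(\textbf{Exposure Bound})\label{upper}
Consider a legal run of either algorithm, with $\theta_k$ as in Lemma \ref{avg}. Let $\D$ be a planar disc of radius $\rho$, and let $0<r\le\rho$. Suppose that $\theta_k\le r$ at all steps $k\ge k_0$ of the run, and let $Q$ be the sum of $\theta_k^2$ over these steps. Then for every agent $i$,
\[
\area(\E_i(r)\cap\D)\le\pi k_0r^2+C\big(\rho r+\sqrt{\rho rQ}\big),
\]
where $C$ is an absolute constant.
\end{them}
\emph{Proof.} By monotone convergence we may assume that the run is finite. The first $k_0$ estimates expose an area of at most $\pi k_0r^2$. Every other exposed point is at distance less than $2r$ from some $z_k$ with $k\ge k_0$. If $Q\ge\rho^2$, Lemma \ref{disc} gives the result.

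Otherwise put $s=\max\{2r,Q/\rho\}\le2\rho$. By Lemmas \ref{pass} and \ref{blocks}, applied to $q_k=z_k$, the times $k\ge k_0$ with $\dist(z_k,\D)\le s$ form at most $1+\rho/s+3Q/s^2\le6\rho/s$ blocks.

The points of $\D$ within $2r$ of one block lie in a planar disc of radius $(c_2+1)s$. From the first to the last time of that block, the sequence $z_k$ is ranked with total squared error at most $s^2$. By Lemma \ref{disc}, the block contributes an area of at most $Cs^{3/2}r^{1/2}$. The total is at most $C\rho\sqrt{sr}\le C(\rho r+\sqrt{\rho rQ})$. \hfill$\square$

\begin{coro}\label{const}
Consider $K$ steps of a legal synchronous run with constant stepsize $\alpha$, in which the agents start within $\alpha L$ of one another. Let $\chi=2\sqrt n/(1-\sigma)$. For every planar disc $\D$ of radius $\rho$ and every $r\in[\chi\alpha L,\rho]$,
\[
\area(\E_i(r)\cap\D)\le C\min\big\{\rho^2,\ \rho r+\chi\alpha L\sqrt{K\rho r}\big\}.
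\]
\end{coro}
\emph{Proof.} Here $h_k\le\alpha L/(1-\sigma)$, so $\theta_k\le\chi\alpha L$. Apply Theorem \ref{upper} with $k_0=0$. \hfill$\square$

\subsection{A Matching Attack}

In the attack, the malicious agent drifts along one direction and zigzags across it. The zigzag alone would contradict convexity. To conceal it, the agent adds a small displacement in a new, almost orthogonal direction at every step. Maxima of almost orthogonal linear forms are a familiar device in convex lower bounds; see for example \cite{fel}.

\begin{them}(\textbf{Sharpness})\label{lower}
Let agent $n$ be malicious, with $a_{nn}>1/2$. There are constants $c,C>0$, depending only on $\bar A$, with the following property. Consider $K$ steps of the synchronous algorithm with constant stepsize $\alpha$, where
\[
m\ge C\ln(K+1),\qquad C\alpha L\le r\le\rho\le K\alpha L/(2n).
\]
Suppose that the regular agents start at the origin, that $X$ contains the ball of radius $2\rho$ about the origin, and that the regular subgradients have norm at most $L_0=c\alpha L^2/\rho$ on this ball.

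Then there are a planar disc $\D$ of radius $\rho$ and messages $x_n(0),\dots,x_n(K)$, with $|x_n(0)|\le\alpha L$, such that the run is legal and, for every $i<n$,
\[
\area(\E_i(r)\cap\D)\ge c\min\big\{\rho^2,\ \rho r+\alpha L\sqrt{K\rho r}\big\}.
\]
The disc and the messages do not depend on the regular objectives.
\end{them}
\emph{Proof.} Let $A$ be the block of $\bar A$ indexed by the regular agents. Its spectral radius is less than one by strong connectivity. Put
\[
M=1+\|(I-A)^{-1}\mathbf 1\|_\infty,\quad\gamma=2a_{nn}-1,\quad\tau=\frac{\alpha L}8,\quad\lambda=\frac{n\rho}{K\alpha}\le\frac L2 .
\]
Fix orthonormal vectors $u,v$. Choose unit vectors $e_0,\dots,e_K$, orthogonal to both, with $|\ip{e_k}{e_l}|\le\gamma/8$ for $k\ne l$. They exist for large $C$, by Hoeffding's inequality for random sign vectors and a union bound.

Let $D=\min\{\rho,\ c_1\alpha L\sqrt{Kr/\rho}\}$ with $c_1=\sqrt{\gamma/M}/64$. If $D\ge r$, set
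\[
\epsilon=\frac{\gamma\tau^2}{4MD},\qquad y_k=\dist(k\epsilon,2D\mathbb Z)\in[0,D].
\]
If $D<r$, set $\epsilon=0$ and $y_k=0$. In both cases $M\epsilon\le\tau/4$. The messages are
\[
x_n(k)=\xi_n(k)u+y_kv+\tau e_k .
\]
Here $\xi(k)\in\R^n$ is defined by $\xi(0)=0$ and $\xi(k+1)=\bar A\xi(k)+\alpha\lambda(0,\dots,0,1)'$.

\emph{Step 1: the run with zero regular objectives.} Ignore the projection for now. The regular estimates then depend linearly on the messages, and their components are as follows.

The $u$-component of agent $i$ is $\xi_i(k)$. The mean of $\xi(k)$ is $k\rho/K$, and each entry is within $\sqrt n\,\alpha\lambda/(1-\sigma)$ of the mean.

The vector $\eta(k)$ of $v$-components minus $y_k$ satisfies $\eta(0)=0$ and $\eta(k+1)=A\eta(k)+(y_k-y_{k+1})\mathbf 1$. Hence $\|\eta(k)\|_\infty\le(M-1)\epsilon$.

The remaining component is a combination of $\tau e_0,\dots,\tau e_{k-1}$ with nonnegative coefficients whose sum is at most one.

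For large $C$, all $n$ estimates at time $k$ are thus within $r/4$ of $p_k=(k\rho/K)u+y_kv$. Define
\begin{equation}\label{gk}
g_k=\frac1\alpha\Big(\sum_ja_{nj}x_j(k)-x_n(k+1)\Big)+\lambda u,\qquad k<K .
\end{equation}
Then $\alpha g_k$ has no $u$-component, and its $v$-component is at most $M\epsilon$ in absolute value. The rest of it is
\[
\tau\Big(a_{nn}e_k+\sum_{l<k}b_{kl}e_l-e_{k+1}\Big),\qquad b_{kl}\ge0,\quad\sum_lb_{kl}\le1-a_{nn}.
\]
If the $e_k$ were orthonormal, the inner product of this vector with $\tau(e_k-e_l)$ would be at least $\gamma\tau^2$ for every $l\ne k$. Their lack of orthogonality costs at most $\gamma\tau^2/2$, and the $v$-component costs at most $M\epsilon D\le\gamma\tau^2/4$. Therefore
\begin{equation}\label{slack}
\alpha\ip{g_k}{x_n(k)-x_n(l)}\ge\gamma\tau^2/4\quad(l\ne k),\qquad\alpha|g_k|\le9\tau/4 .
\end{equation}

\emph{Step 2: legality of the actual run.} Keep the same messages and restore the regular objectives. Take $c<\gamma/(1024M)$, so that
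\[
M\alpha L_0<\gamma\tau^2/(16\rho)\le\tau/16 .
\]
By induction on $k$, each regular estimate differs from that of Step 1 by at most $M\alpha L_0$. It is then within $r/2$ of $p_k$ and lies in the ball of radius $2\rho$, so the projection is inactive.

Define $g_k$ by (\ref{gk}) for this run. Each $\alpha g_k$ changes by at most $M\alpha L_0$, and $|x_n(k)-x_n(l)|\le4\rho$. So the inner products in (\ref{slack}) remain positive, and $|g_k|\le3L/8$. The function
\[
f_n(x)=-\lambda\ip ux+\max_{k<K}\ip{g_k}{x-x_n(k)}
\]
is convex and $L$-Lipschitz. At $x_n(k)$ the maximum is attained by the $k$-th term, so $g_k-\lambda u\in\partial f_n(x_n(k))$. By (\ref{gk}), agent $n$ satisfies (\ref{alg}) with this objective.

\emph{Step 3: the exposed area.} For large $C$ we have $\rho/K+\epsilon\le r/4$. Suppose that $D\ge r$. During one period of the zigzag, the $u$-coordinate of $p_k$ advances by
\[
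\frac{2D}\epsilon\cdot\frac\rho K=\frac{512MD^2\rho}{\gamma\alpha^2L^2K}\le\frac r8 .
\]
Hence every point of the rectangle $[0,\rho]\times[0,D]$ in the $(u,v)$-plane is within $3r/8$ of some $p_k$ with $k<K$. It is then exposed for every regular agent. If $D<r$, the same holds for the rectangle $[0,\rho]\times[0,r/8]$.

In both cases the rectangle lies in a disc of radius $\rho$ and has area at least $\rho\max\{D,r\}/8$. This proves the theorem. \hfill$\square$

\begin{rem}
The condition on $L_0$ says that the regular objectives vary across the disc by at most a small multiple of $\alpha L^2$, which is the order of accuracy of the subgradient method with stepsize $\alpha$. For $\alpha=\rho/(L\sqrt K)$, and under the hypotheses of Corollary \ref{const} and Theorem \ref{lower}, the worst-case exposed fraction is of order $\sqrt{r/\rho}$. A straight path exposes a fraction of order $r/\rho$. An agent that only has to keep its steps of size $O(\alpha L)$ exposes everything. Indeed, the regular agents track it to within $O(M\alpha L)$, and scanning the disc takes a path of length $O(\rho^2/r)=O(K\alpha L)$.
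\end{rem}

\section{A Self-Testing Asynchronous Optimization Algorithm}

The test (\ref{test}) involves one agent's estimates only, so each agent can apply it to itself. We use this to answer problem (ii). Let $\Theta$ be the constant of Lemma \ref{avg}. The agents need the upper bounds listed there, but not the adjacency matrix or one another's update times.

\medskip
\noindent\emph{\textbf{Self-Testing Asynchronous Optimization Algorithm:}}
\begin{equation}\label{guard}
x_i(k+1)=\begin{cases}
P_X\big(\sum_ja_{ij}x_j(k)-\frac1pd_i(k)\big),&\text{if $k$ is agent $i$'s $p$-th update time}\\
&\text{and $x_i(0),\dots,x_i(k)$ pass the test,}\\[2pt]
P_X\big(\sum_ja_{ij}x_j(k)\big),&\text{otherwise.}
\end{cases}
\end{equation}
The test is (\ref{test}), with tolerances (\ref{tol}) and $\theta_k=\Theta/(k+1)$. At time $k$ there are $O(k^2)$ new inequalities to check. An agent whose test has failed never uses its objective again.

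\subsection{Privacy Preserving Properties}

\begin{them}(\textbf{Privacy})\label{priv}
Let agent $i$ follow (\ref{guard}), and let all other agents behave arbitrarily. For every $j$-disc $\D$ of radius $\rho$ and every $0<r\le\rho$,
\[
\mathrm{vol}_j(\E_i(r)\cap\D)\le C_j'(\rho+\Theta)\,r^{j-1},
\]
where $C_j'$ depends only on $j$. If $f_i$ is strongly convex on $X$, the conclusion of Lemma \ref{hide} holds at every point of $X\setminus\E_i(r)$.
\end{them}
\emph{Proof.} Any finite set of query points lies in an initial segment of the sequence $x_i(k)$ that passes the test. Put $k_0=\lceil\Theta/r\rceil$, so that $\sum_{k\ge k_0}\theta_k^2\le\Theta r$. Apply Lemma \ref{blocks} with $s=r$ to the part of the segment with $k\ge k_0$. The query points within $r$ of $\D$ are then covered by at most
\[
k_0+1+\rho/r+3\Theta/r\le4(\rho+\Theta)/r
\]
balls of radius $c_jr$. Enlarging the radii by $r$ and using monotone convergence gives the volume bound.

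The test depends on $f_i$ only through the estimates. So the replacement made in Lemma \ref{hide} changes none of its outcomes. \hfill$\square$

\begin{rem}
For $\D\subseteq X$, no rule that leaves legal runs unchanged can improve the order $r^{j-1}$. Let all agents start at one end of a diameter of $\D$ and update at every step. Give them the same linear objective, decreasing along that diameter with slope less than $\min\{L,r/2\}$. Since $\sum_p1/p=\infty$, they traverse the diameter in steps shorter than $r/2$, which exposes a volume of order $\rho r^{j-1}$.
\end{rem}

\subsection{Optimal Convergence}

\begin{them}(\textbf{Optimal Convergence})\label{conv}
Under Assumptions 1--4, suppose that all agents follow (\ref{guard}). Then no test ever fails, and there is $x^*\in\arg\min_XF$ such that $x_i(k)\to x^*$ for all $i$.
\end{them}
\emph{Proof.} As long as no test has failed, the run is a legal run of the asynchronous algorithm. By Lemmas \ref{avg} and \ref{pass}, the next test is then passed as well. So no test fails, and convergence follows as in \cite{lyw}. We recall the argument.

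Let $y$ be any minimizer of $F$ on the compact set $X$. By (\ref{win}), $|\bar x(sT)-y|$ converges, and
\[
\sum_s\frac{F(\bar x(sT))-F(y)}{s+1}<\infty .
\]
Hence a subsequence of $\bar x(sT)$ tends to a minimizer $x^*$. Taking $y=x^*$ shows that the whole sequence does. Finally, $|x_i(k)-z_k|\le\theta_k\to0$ by Lemma \ref{avg}. \hfill$\square$

\section{Conclusion}

We bounded the region that undetectable agents can expose in distributed subgradient algorithms, with constants that do not depend on the dimension. For constant stepsizes, planar discs and resolutions above the step length, the bound follows a square-root law, and it is attained under the hypotheses of Theorem \ref{lower}. For the asynchronous algorithm of \cite{lyw}, a local three-point test limits arbitrary malicious agents to the order of exposure that honest runs can already produce. The test protects an agent's objective, but it does not restore convergence during an attack. The exact order of exposure for general stepsizes remains open on discs of dimension three or more, and at resolutions below the step length.

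\end{document}
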